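# Near-Linear Width in All but the Last Layer: Computing the Maximum in Constant Depth via Brambles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safran proved that a depth-$k$ ReLU network computing the maximum of $d$ numbers has width $\Omega\big(d^{1+1/(2^{k-2}-1)}\big)$. His proof never counts the neurons of the last hidden layer, so it bounds the *inner width*: the largest width among the other hidden layers. We ask whether depth can really reduce this quantity, which is $d^{2-o(1)}$ or more in all known constant-depth constructions. We show that it can. For every fixed $k\ge3$, the maximum is computed exactly by a depth-$k$ network of inner width $O\big(d^{1+6/(k+1)}\big)$. Hence inner width has an infinite hierarchy of polynomial depth separations, and no argument that ignores the last hidden layer can give a lower bound of $d^{1+\varepsilon}$ at all constant depths. The main tool generalizes the recent theorem that two hidden layers suffice for the maximum. The complete graph of comparisons can be replaced by any graph in which the possible sets of maximal coordinates contain members of a bramble.

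## 1 Introduction

Every continuous piecewise-linear function is a linear combination of maxima of affine functions [19]. This makes $\operatorname{Max}_d(\mathbf x)=\max\{x_1,\dots,x_d\}$ the basic test case for exact computation by ReLU networks. A binary tournament computes it with linear width and logarithmic depth [2]. Following progress for small $d$ [4, 12], Brunck et al. [5] showed that depth 3, that is, two hidden layers, suffices for every $d$. In Zimmermann's version [20], the first hidden layer compares all pairs of inputs and has $\binom d2+d+1$ neurons, and the second has $2^{O(d\log d)}$.

In the other direction, Safran [13] used Turán's theorem to prove that depth $k$ requires width $\Omega\big(d^{1+1/(2^{k-2}-1)}\big)$. His argument removes narrow layers one at a time. It stops when a single hidden layer remains, because one hidden layer of any width cannot compute $\operatorname{Max}_3$. The width of the last hidden layer therefore plays no role.

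Define the *inner width* of a network as the largest width of a hidden layer other than the last. Let $w_k(d)$ be the least inner width of a depth-$k$ network that computes $\operatorname{Max}_d$ on $[0,1]^d$. Safran's argument gives

$$2w_k(d)+d\ \ge\ \tfrac12\,d^{1+\frac1{2^{k-2}-1}}\qquad(k\ge3),\tag{1}$$

as we verify in Appendix A.4. Together with [20], this shows that $w_3(d)=\Theta(d^2)$.

The exponent in (1) decreases with $k$, but this could be a weakness of the proof. To our knowledge, no upper bound better than $d^{2-o(1)}$ is known at any constant depth. Stacking depth-3 networks does not help much. Their exponentially wide layers become inner layers, so all but the final block can take only logarithmically many inputs. We are led to the following question.

> *Is the hierarchy real? Does a constant number of additional layers reduce the inner width of the maximum by a polynomial factor, and does the exponent tend to 1?*

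Our main result answers both parts affirmatively.

**Theorem 1.1.** *For all $k\ge3$ and $d\ge2$ there is a depth-$k$ ReLU network with rational weights that computes $\operatorname{Max}_d$ on all of $\mathbb R^d$ and has inner width at most*

$$2^{k+2}\,d^{1+\frac{2}{\lfloor k/3\rfloor+1}}\ \le\ 2^{k+2}\,d^{1+\frac6{k+1}}.$$

For example, $w_6(d)=O(d^{5/3})$ and $w_9(d)=O(d^{3/2})$. Comparing Theorem 1.1 with (1) gives a separation above every constant depth.

**Corollary 1.2.** *Fix $k\ge3$ and let $k'=3(2^{k-1}-2)$. Then*

$$w_k(d)=\Omega\Big(d^{1+\frac2{2^{k-1}-2}}\Big)\qquad\text{and}\qquad w_{k'}(d)=O\Big(d^{1+\frac2{2^{k-1}-1}}\Big).$$

Theorem 1.1 also limits the layer-collapsing method. However it is refined, a proof that does not use the width of the last hidden layer cannot give a bound above $d^{1+O(1/k)}$.

The construction rests on a statement about depth 3. A *bramble* in a graph $G$ is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge [16].

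**Theorem 1.3.** *Let $\mathcal B$ be a nonempty bramble in a graph $G$ on $[N]$. Let $X$ be the set of all $\mathbf y\in\mathbb R^N$ for which $\{i:y_i=\operatorname{Max}_N(\mathbf y)\}$ contains a member of $\mathcal B$. Then there is a depth-3 ReLU network with rational weights that computes $\operatorname{Max}_N$ on $X$, and whose first hidden layer consists of the neurons $[\pm y_i]_+$ for $i\in[N]$ and $[\pm(y_i-y_j)]_+$ for the edges $ij$ of $G$.*

The singletons of a complete graph form a bramble, and in that case $X=\mathbb R^N$. Theorem 1.3 therefore contains the fact that two hidden layers suffice for the maximum, and our proof does not assume that fact. What we gain is that sparse graphs also have useful brambles. We use the early layers of the network to copy the maximum onto a member of one.

Two things remain open. First, we give no bound on the width of the last hidden layer, so we do not obtain networks of polynomial size. Second, the excess of the exponent over 1 is only located between $2^{-O(k)}$ and $O(1/k)$. We discuss this gap below.

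### 1.1 Additional related work

**Two hidden layers.** The homological proof of Brunck et al. [5] builds a representation of a simplex from representations of its facets, and removes an obstruction by means of a doubling map. Our proof of Theorem 1.3 shares both the induction over faces and the use of dilations. It is carried out in a group algebra, where the Artin–Rees lemma replaces explicit fillings. The truncated logarithm that we use is analogous to the logarithm in McMullen's polytope algebra [10]. First layers made of pairwise comparisons, and their recursive substitution into deeper networks, appear in Rueß et al. [12].

**Approximation and parallel comparisons.** The exponents in (1) are those of Valiant's bounds for finding the maximum by rounds of parallel comparisons [17]. Safran, Reichman and Valiant [15] attain such exponents for approximating the maximum, and Dutta, Safran and Valiant [7] reach linear width at constant depth under distributional assumptions. These networks are allowed to err on a small set of inputs, whereas ours must be exact everywhere. Exponential depth separations for other target functions are proved in [14].

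**The remaining gap.** Valiant's algorithm accelerates because few candidates for the maximum remain after each round. Our networks never reduce the number of candidates, and with integer weights this is essentially forced. Suppose that an integer network with $h$ hidden layers has $N$ outputs whose maximum is $\operatorname{Max}_d$. Append a tournament and apply the lower bound of $\lceil\log_2d\rceil$ hidden layers for integer networks [8]. This gives $N>d/2^{h+1}$.

Conversely, if the maximum had polynomial-size networks of some constant depth, using them in Valiant's schedule would give width $d^{1+2^{-\Omega(k)}}$. Proving that our rate $1/k$ is optimal would therefore give superpolynomial size lower bounds at every constant depth. This is an instance of the amplification phenomenon of [1, 6].

### 1.2 Preliminaries and notation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{0,x\}$. Vectors are in bold. For a set $T$, we abbreviate $T\cup\{v\}$ to $T+v$. The *Hamming graph* on a product of finite sets joins two tuples when they differ in exactly one position.

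**Neural networks.** Our model is that of [13]. A network of depth $k$ has $k-1$ hidden ReLU layers followed by an affine output map, with no skip connections. A value $x$ can be carried through a layer by two neurons, since $x=[x]_+-[-x]_+$. When networks are composed, the output map of one is absorbed into the first layer of the next, so the numbers of hidden layers add.

## 2 Techniques and proof sketch

This section describes the construction. Complete proofs are in Appendix A.

### 2.1 Step 1: A small network that is usually exact

No polynomial-size constant-depth network for $\operatorname{Max}_r$ is known. We use a network with several outputs, most of which are correct on every input.

**Lemma 2.1.** *For every $r\ge2$ there is a network with three hidden layers, each of width at most $2r^3$, that computes functions $F_1,\dots,F_{2r-1}:\mathbb R^r\to\mathbb R$ with the following property. For every $\mathbf x$, all the values $F_t(\mathbf x)$ are at most $\operatorname{Max}_r(\mathbf x)$, and at least $r$ of them equal $\operatorname{Max}_r(\mathbf x)$.*

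The maximum equals $x_1$ plus the increments between consecutive left-to-right records. A ReLU can test whether $i$ and $j$ are consecutive records and pass on $x_j-x_i$, provided that the comparisons involved have a margin proportional to this increment. Near-ties destroy the margin. We therefore define records using a rescaled measure of distance from the maximum, where the rescaling depends on $t$. Each coordinate can then cause a near-tie for at most one value of $t$.

### 2.2 Step 2: Copying the maximum onto a quorum

Arrange the $d$ inputs in an array with $L$ axes of length $r$ and one axis of length $r^2$, so that $r\approx d^{1/(L+2)}$. Apply Lemma 2.1 to every line parallel to the first axis, then to every line parallel to the second, and so on for the first $L$ axes. Each round at most doubles the size of the array and uses $O(r^2)$ neurons per entry. Carrying a value on a bundle of unreliable wires in this way is in the spirit of von Neumann's multiplexing [18].

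Errors are one-sided, so no entry ever exceeds the true maximum. Hence a line that contains one exact copy of the maximum is mapped to a line in which most entries are exact. After $L$ rounds, the positions of exact copies include the leaves of a tree in which every internal node keeps a majority of its possible children. Such sets are the quorums of hierarchical majority voting [9].

### 2.3 Step 3: Quorums form a bramble in a sparse graph

Any two quorums intersect, and each is connected in the Hamming graph. The sets from Step 2 therefore form a bramble in the Hamming graph of the final array. For fixed $L$, this graph has $O(d)$ vertices and degree $O(r^2)$. One more layer of width $O(dr^2)$ makes all its comparisons.

### 2.4 Step 4: Recovering the maximum in the last layer

It remains to prove Theorem 1.3. Suppose that a set $T$ of coordinates is known not to be maximal. The bramble singles out one component of $G-T$, and this component shrinks as $T$ grows. By downward induction on $T$, we represent the maximum using only comparisons inside that component.

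In the inductive step we have a representation for each possible additional non-maximal coordinate, and we must glue these together. We encode a layer $\sum_ic_i[z_i]_+$ by the signed measure $\sum_ic_i\delta_{z_i}$ of its pre-activations. For a comparison $g=[y_i-y_j]_+$, the measure $\delta_0-\delta_g$ vanishes whenever $y_j$ is maximal. Convolution with it therefore acts as a cutoff function.

These cutoffs do not form a partition of unity. However, since the component is connected, they generate the ideal of all such measures of total mass zero. A combination of dilations moves the discrepancies between the representations into a high power of this ideal without changing the function represented. The Artin–Rees lemma then shows that the discrepancies can be removed.

## A Proofs

### A.1 Auxiliary lemmas

**Proof of Lemma 2.1.** Put $s_i=\sum_l[x_l-x_i]_+$. We use three immediate facts:

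- $s_i\ge x_j-x_i$ for all $j$;
- $s_i=0$ exactly when $x_i$ is maximal;
- $s_j<s_i$ implies $x_j>x_i$.

For $t\in[2r-1]$, let $u_i=4^{it}s_i$ and define

$$P_{ij}=[2u_j-u_i]_++\sum_{l<j,\ l\ne i}[2u_i-u_l]_+,\qquad F_t(\mathbf x)=x_1+\sum_{i<j}\big[x_j-x_i-P_{ij}\big]_+ .$$

The first layer computes all $[x_l-x_i]_+$. The second computes all $[2u_i-u_l]_+$ with $i\ne l$, for every $t$. The third computes the summands of the $F_t$. Including $2r$ neurons that carry $\mathbf x$, each layer has at most $(2r-1)r(r-1)+2r\le2r^3$ neurons.

*The upper bound on $F_t$.* Fix $t$. Call $j$ a *record* if $u_j<u_l$ for all $l<j$. The first record is 1. The last record $j$ has $u_j=0$, so $x_j$ is maximal. If $i<j$ are consecutive records, then $u_j<u_i$, hence $s_j<s_i$ and $x_j>x_i$. Thus

$$\operatorname{Max}_r(\mathbf x)=x_1+\sum_{\substack{i<j\\ \text{consecutive records}}}(x_j-x_i),\tag{2}$$

and all terms of the sum are positive.

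If $i<j$ are not consecutive records, then either $u_j\ge u_i$, or $u_l\le u_i$ for some $l<j$ with $l\ne i$. In both cases $P_{ij}\ge u_i\ge s_i\ge x_j-x_i$, so the corresponding summand of $F_t$ vanishes. Comparing with (2) gives $F_t\le\operatorname{Max}_r$, with equality if $P_{ij}=0$ for all pairs of consecutive records.

*Equality for most $t$.* For each $l\ge2$ such that $s_1,\dots,s_{l-1}>0$, put

$$\kappa_l(t)=\frac{u_l}{\min_{h<l}u_h}=\max_{h<l}\,4^{(l-h)t}\,\frac{s_l}{s_h}.$$

Since $\kappa_l(t+1)\ge4\kappa_l(t)$, at most one $t$ satisfies $\kappa_l(t)\in(\frac12,2)$. Hence, for all but at most $r-1$ values of $t$, no $\kappa_l(t)$ lies in this interval.

Fix such a $t$ and consecutive records $i<j$. Then $u_h\ge u_i>0$ for all $h<j$, so $\kappa_l$ is defined for $2\le l\le j$. We check each term of $P_{ij}$.

- We have $\kappa_j=u_j/u_i<1$, so $2u_j\le u_i$.
- For $i<l<j$ we have $\kappa_l=u_l/u_i\ge1$, so $u_l\ge2u_i$.
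- If $i>1$, then $\kappa_i<1$, so $2u_i\le u_l$ for every $l<i$.

Therefore $P_{ij}=0$, and $F_t(\mathbf x)=\operatorname{Max}_r(\mathbf x)$. ∎

Let $m=2r-1$. We define *quorums* in $[m]^L$ recursively. For $L=0$, the only quorum consists of the empty word. For $L\ge1$, a quorum is a set $\bigcup_{t\in A}\{t\}\times Q_t$, where $A\subseteq[m]$ has at least $r$ elements and each $Q_t$ is a quorum in $[m]^{L-1}$.

**Lemma A.1.** *The sets $Q\times\{b\}$, where $Q$ is a quorum in $[m]^L$ and $b\in[r^2]$, form a bramble in the Hamming graph on $[m]^L\times[r^2]$.*

*Proof.* Any two subsets of $[m]$ of size at least $r$ intersect. By induction on $L$, any two quorums intersect. Thus $Q\times\{b\}$ and $Q'\times\{b'\}$ intersect if $b=b'$, and are joined by an edge otherwise.

Connectivity also follows by induction. Each slice $\{t\}\times Q_t$ is connected. For distinct $t,t'\in A$, a common element of $Q_t$ and $Q_{t'}$ gives an edge between the two slices. ∎

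We next set up the algebra used in Theorem 1.3.

**Measures.** Let $E$ be the ring of finite sums $\sum_ic_i\delta_{t_i}$ with $c_i\in\mathbb Q$ and $t_i\in\mathbb R$, where $\delta_t\delta_{t'}=\delta_{t+t'}$ and $1=\delta_0$. Let $E_+$ be the subring spanned by the $\delta_t$ with $t\ge0$. Coefficients in $E_+$ may have either sign. The *first moment* is

$$\mathsf m\Big(\sum_ic_i\delta_{t_i}\Big)=\sum_ic_it_i .$$

A product of two elements of total mass zero has first moment zero.

For integers $a$ and $n\ge1$, define linear operators by

$$\psi_a\delta_t=\delta_{at},\qquad \mathcal L_n\delta_t=\sum_{j=1}^n\frac{(-1)^{j-1}}{j}(\delta_t-1)^j .$$

Expanding the powers shows that $\mathcal L_n$ is a rational combination of $\psi_0,\dots,\psi_n$. Hence all these operators commute, and $\mathcal L_n$ preserves $E_+$. It also preserves first moments, since only the term $j=1$ contributes to them.

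**Measure-valued functions.** Let $\Lambda$ be the additive group generated by functions $g_1,\dots,g_p:\mathbb R^N\to\mathbb R$. Let $R=\mathbb Q[\Lambda]$ be its group algebra, with basis $(\delta_z)_{z\in\Lambda}$. It is a finitely generated commutative $\mathbb Q$-algebra, and so is Noetherian. The elements whose coefficients sum to zero form an ideal $I$, which is generated by $1-\delta_{g_1},\dots,1-\delta_{g_p}$.

An element $\sum_ic_i\delta_{z_i}$ of $R$ defines the $E$-valued function $\mathbf y\mapsto\sum_ic_i\delta_{z_i(\mathbf y)}$. The restrictions of these functions to a set $Y\subseteq\mathbb R^N$ form a cyclic $R$-module $R|_Y$. An $E$-valued function is *regular on $Y$* if it agrees there with an element of $I$.

The operators $\psi_a$ and $\mathcal L_n$ act on $R$ by the formulas above, compatibly with evaluation. They preserve $I$, and hence regularity. Elements of $I^2$ have first moment zero at every point.

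**Lemma A.2.** *If $\rho\in R|_Y$ has first moment zero on $Y$, then $\mathcal L_n\rho\in I^{n+1}\cdot R|_Y$.*

*Proof.* The formal power series identity $\log\big((1+a)(1+b)\big)=\log(1+a)+\log(1+b)$ shows that $z\mapsto\mathcal L_n\delta_z$ is additive modulo $I^{n+1}$.

Represent $\rho$ by $\sum_ic_i\delta_{z_i}$. After multiplying by a positive integer, we may assume that all $c_i$ are integers. Then $z=\sum_ic_iz_i$ belongs to $\Lambda$, and

$$\sum_ic_i\mathcal L_n\delta_{z_i}\equiv\mathcal L_n\delta_z\pmod{I^{n+1}}.$$

By assumption $z$ vanishes on $Y$, and therefore so does $\mathcal L_n\delta_z$. ∎

We use the **Artin–Rees lemma** [3, Corollary 10.10] in the following form. If $I$ is an ideal of a commutative Noetherian ring, $C$ is a finitely generated module and $Z\subseteq C$ is a submodule, then there is an $n_0$ such that $I^nC\cap Z\subseteq I^{n-n_0}Z$ for all $n\ge n_0$.

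**Lemma A.3 (Gluing).** *Let $(U_v)$ be finitely many subsets of $\mathbb R^N$ with union $U$. Suppose that for each generator $g_j$ there is an index $v(j)$ such that $g_j=0$ on $U\setminus U_{v(j)}$. The following hold for all sufficiently large $n$.*

1. *If $\mu:U\to E$ has first moment zero and is regular on each $U_v$, then $\mathcal L_n\mu$ is regular on $U$.*
2. *Let $\gamma_v:U_v\to E$ be functions such that each $\gamma_v-\gamma_w$ is regular and has first moment zero on $U_v\cap U_w$. Then there are $\eta_v\in I^2$ such that the functions $\mathcal L_n\gamma_v-\eta_v$ agree on all pairwise intersections.*

*Proof.* (1) Let $C=\bigoplus_vR|_{U_v}$, and let $Z$ be the submodule of families that agree on pairwise intersections. By Lemma A.2, $\mathcal L_n\mu\in I^{n+1}C\cap Z$. For large $n$ this module is contained in $IZ$, so

$$\mathcal L_n\mu=\sum_j(1-\delta_{g_j})\mu^j\qquad\text{with }\mu^j\in Z.$$

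Choose $\rho_j\in R$ that agrees with $\mu^j$ on $U_{v(j)}$. The factor $1-\delta_{g_j}$ vanishes on the rest of $U$. Hence $\mathcal L_n\mu$ agrees on $U$ with $\sum_j(1-\delta_{g_j})\rho_j\in I$.

(2) Let $C=\bigoplus_{(v,w)}R|_{U_v\cap U_w}$. Let $Z$ be the submodule of families $(\alpha_{vw})$ such that, for all indices $v,w,u$,

$$\alpha_{vw}=\alpha_{vu}-\alpha_{wu}\quad\text{on }U_v\cap U_w\cap U_u.\tag{3}$$

The family $\alpha_{vw}=\mathcal L_n(\gamma_v-\gamma_w)$ lies in $I^{n+1}C\cap Z$ by Lemma A.2. For large $n$ it lies in $I^2Z$, so $\alpha=\sum_j(1-\delta_{g_j})\alpha^j$ with $\alpha^j\in IZ$.

Choose $\rho^j_v\in I$ that agrees with $\alpha^j_{v,v(j)}$ on $U_v\cap U_{v(j)}$, and set

$$\eta_v=\sum_j(1-\delta_{g_j})\rho^j_v\ \in\ I^2.$$

Fix a point of $U_v\cap U_w$ and an index $j$. Either $1-\delta_{g_j}$ vanishes there, or the point lies in $U_{v(j)}$, in which case $\rho_v^j-\rho_w^j=\alpha^j_{vw}$ by (3). Summing over $j$ gives $\eta_v-\eta_w=\mathcal L_n(\gamma_v-\gamma_w)$ on $U_v\cap U_w$. ∎

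### A.2 Proof of Theorem 1.3

Write $M=\operatorname{Max}_N$. For $T\subseteq[N]$, let

$$X_T=\{\mathbf y\in X:\ y_v<M(\mathbf y)\text{ for all }v\in T\}.$$

Call $T$ *admissible* if $X_T\ne\varnothing$. In that case some member of $\mathcal B$ avoids $T$. The members that avoid $T$ are connected and pairwise touch, so they all lie in one component $K_T$ of $G-T$. For admissible sets $T\subseteq T'$ we have $K_{T'}\subseteq K_T$.

Let $\Lambda_T$ be the group generated by the functions $[y_i-y_j]_+$, over ordered pairs of adjacent vertices of $K_T$. Since $K_T$ is connected, $\Lambda_T$ contains $y_i-y_j$ for all $i,j\in K_T$. We say *$T$-regular* for regularity with respect to $\Lambda_T$. If $T\subseteq T'$, then $T'$-regularity implies $T$-regularity.

We construct functions $\beta_T:X_T\to E_+$, one for each admissible $T$, with the following properties.

- **(a)** $\mathsf m(\beta_T)=M-y_i+z$ on $X_T$, for some $i\in K_T$ and some $z$ in the rational span of $\Lambda_T$.
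- **(b)** $\beta_T+\psi_{-1}\beta_T$ is $T$-regular on $X_T$.
- **(c)** $\beta_T-\beta_{T+v}$ is $T$-regular on $X_{T+v}$, whenever $v\notin T$ and $T+v$ is admissible.

**Why this suffices.** By (b), on $X$ we have $\beta_\varnothing+\psi_{-1}\beta_\varnothing=\sum_lc_l\delta_{z_l}$ with $c_l\in\mathbb Q$ and $z_l\in\Lambda_\varnothing$. Integrate the function $t\mapsto[t]_+$ against both sides. Since $\beta_\varnothing$ is supported on $[0,\infty)$, the left side gives $\mathsf m(\beta_\varnothing)$. By (a),

$$M=y_i-z+\sum_lc_l[z_l]_+\qquad\text{on }X.$$

The functions $y_i-z$ and $z_l$ are rational combinations of the prescribed first-layer neurons, so this is the required network.

**The induction.** We treat the admissible sets one at a time, in order of decreasing size. Applying the same operator $\mathcal L_n$ to all functions constructed so far keeps their values in $E_+$ and preserves (a)–(c).

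Consider the next set $T$. Let $R$ and $I$ be the algebra and ideal of $\Lambda_T$, and let $g_1,\dots,g_p$ be the generators listed above. They are nonnegative. For $v\notin T$ put $U_v=X_{T+v}$, and let $U$ be the union of these sets. Some $U_v$ may be empty, in which case statements about functions on them are vacuous.

If a generator $[y_i-y_v]_+$ is nonzero at a point of $X_T$, then $y_v<M$, so the point lies in $U_v$. Thus Lemma A.3 applies. On $X_T\setminus U$, every coordinate outside $T$ equals $M$, and every element of $I$ vanishes.

*Gluing the previous functions.* Fix $o\in K_T$. For nonempty $U_v$, property (a) shows that $\mathsf m(\beta_{T+v})-(M-y_o)$ agrees on $U_v$ with a rational combination $\sum_jc_{vj}g_j$. Define

$$\gamma_v=\beta_{T+v}-\sum_jc_{vj}(\delta_{g_j}-1).$$

Then $\gamma_v$ takes values in $E_+$ and has first moment $M-y_o$. For $v\ne w$ we have $U_v\cap U_w=X_{T+v+w}$. Property (c), applied to $T+v$ and to $T+w$, shows that $\gamma_v-\gamma_w$ is $T$-regular on this set.

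By Lemma A.3(2), there are an operator $\mathcal L=\mathcal L_n$, elements $\eta_v\in I^2$ and a function $\varphi:U\to E$ such that

$$\varphi=\mathcal L\gamma_v-\eta_v\quad\text{on }U_v.$$

Extend $\varphi$ by zero to $X_T$. Then $\mathsf m(\varphi)=M-y_o$ throughout $X_T$.

*Restoring nonnegative support.* Write each $z$ for which $\delta_z$ occurs in some $\eta_v$ as an integer combination of the generators. Let $B$ be a positive integer that bounds all these coefficients in absolute value. Put $\nu_0=0$ and $\nu_j=B(g_1+\dots+g_j)$. Then each $\delta_{\nu_p}\eta_v$ takes values in $E_+$, and hence so does $\delta_{\nu_p}\varphi$. Define

$$\begin{aligned}
\beta&=\varphi+\sum_{j=1}^p(\delta_{\nu_{j-1}}-\delta_{\nu_j})\,\eta_{v(j)}\\
&=\delta_{\nu_p}\varphi+\sum_{j=1}^p(\delta_{\nu_{j-1}}-\delta_{\nu_j})\,(\varphi+\eta_{v(j)}).
\end{aligned}\tag{4}$$

The two expressions agree by telescoping. In the second, the $j$-th summand vanishes unless $g_j>0$. If $g_j>0$, the point lies in $U_{v(j)}$, where $\varphi+\eta_{v(j)}=\mathcal L\gamma_{v(j)}\in E_+$. Hence $\beta$ takes values in $E_+$.

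The first expression in (4) shows that $\beta$ differs from $\varphi$ by an element of $I^2$. Consequently:

- $\mathsf m(\beta)=M-y_o$ on $X_T$;
- $\beta=0$ on $X_T\setminus U$;
- $\beta-\mathcal L\beta_{T+v}$ is $T$-regular on each $U_v$.

*Obtaining property (b).* The function $\mu=\beta+\psi_{-1}\beta$ has first moment zero. It is $T$-regular on each $U_v$, by the last item above and property (b) for $T+v$. By Lemma A.3(1), there is an operator $\mathcal L'=\mathcal L_{n'}$ such that $\mathcal L'\mu$ agrees with an element of $I$ on $U$. Both vanish on $X_T\setminus U$, so they agree on all of $X_T$.

Set $\beta_T=\mathcal L'\beta$, and apply $\mathcal L'\mathcal L$ to every previously constructed function. Properties (a)–(c) now hold for $T$ and continue to hold for the earlier sets. This completes the induction. ∎

### A.3 Proof of Theorem 1.1

Put

$$L=\lfloor k/3\rfloor-1,\qquad r=\big\lceil d^{1/(L+2)}\big\rceil,\qquad m=2r-1.$$

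Repeating input coordinates if necessary, arrange $\mathbf x$ as an array $\mathbf y^{(0)}$ indexed by $[r]^L\times[r^2]$. For $\ell=1,\dots,L$, obtain $\mathbf y^{(\ell)}$ by applying Lemma 2.1 to every line of $\mathbf y^{(\ell-1)}$ parallel to the $\ell$-th axis. The array $\mathbf y^{(\ell)}$ is indexed by $[m]^\ell\times[r]^{L-\ell}\times[r^2]$.

**Correctness.** Let $M=\operatorname{Max}_d(\mathbf x)$. By Lemma 2.1 and induction on $\ell$, every entry of every array is at most $M$.

Choose a position $(a_1,\dots,a_L,b)$ at which $\mathbf y^{(0)}$ equals $M$. Call a word $(t_1,\dots,t_\ell)\in[m]^\ell$ *good* if

$$y^{(\ell)}(t_1,\dots,t_\ell,a_{\ell+1},\dots,a_L,b)=M.$$

The empty word is good. If a word of length $\ell<L$ is good, then the line through its entry parallel to axis $\ell+1$ has maximum $M$. By Lemma 2.1, at least $r$ of its one-letter extensions are good. Therefore the words of length $L$ whose prefixes, including the word itself, are all good form a quorum $Q$.

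The array $\mathbf y^{(L)}$ thus has maximum $M$ and attains it on all of $Q\times\{b\}$. By Lemma A.1 and Theorem 1.3, a network with two hidden layers, independent of $\mathbf x$, recovers $M$ from $\mathbf y^{(L)}$.

**Depth.** The construction has $3L+2$ hidden layers, so its depth is $3L+3\le k$. We reach depth exactly $k$ by prepending identity layers of width $2d$.

**Inner width.** Round $\ell$ uses $m^{\ell-1}r^{L-\ell+2}\le2^{L-1}r^{L+1}$ copies of the network of Lemma 2.1. Its layers therefore have width at most $2^Lr^{L+4}$.

The Hamming graph has $m^Lr^2\le2^Lr^{L+2}$ vertices and degree $2L(r-1)+r^2-1$. The first layer of the network from Theorem 1.3 thus has at most

$$2^Lr^{L+2}\big(2L(r-1)+r^2+1\big)\ \le\ (L+2)\,2^Lr^{L+4}$$

neurons. This bound covers all hidden layers except the last. Since $r\le2d^{1/(L+2)}$ and $L+2\le2^{L+1}$, it is at most

$$2^{3L+5}\,d^{1+\frac2{L+2}}\ \le\ 2^{k+2}\,d^{1+\frac2{\lfloor k/3\rfloor+1}}.\qquad∎$$

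### A.4 Proof of Inequality (1)

The argument is Safran's [13]. We restate it to make clear that only the inner width is used.

Let a depth-$k$ network of inner width $w$ compute $\operatorname{Max}_d$ on $[0,1]^d$, and put $W=2w+d$. For $\ell=0,\dots,k-2$ we find a set $S_\ell\subseteq[d]$ and a nonempty open interval $J_\ell\subseteq(0,1)$, and we fix the coordinates outside $S_\ell$ at values below $J_\ell$, so that:

- every neuron in the first $\ell$ hidden layers is affine on the cube $J_\ell^{S_\ell}$;
- $|S_\ell|/W\ge(d/W)^{2^\ell}$.

Start with $S_0=[d]$ and $J_0=(0,1)$. Given stage $\ell<k-2$, the pre-activations of layer $\ell+1$ are affine on the current cube. For each one that depends on at least two coordinates, join two of those coordinates by an edge. This gives a graph on $S_\ell$ with at most $w$ edges. By Turán's theorem, it has an independent set $S_{\ell+1}$ of size at least

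$$\frac{|S_\ell|^2}{2w+|S_\ell|}\ \ge\ \frac{|S_\ell|^2}{W}.$$

A nonconstant pre-activation either depends on a coordinate outside $S_{\ell+1}$ or depends on exactly one coordinate. It therefore stays nonconstant when all coordinates in $S_{\ell+1}$ are given a common value $t$. Choose $t$ in the upper half of $J_\ell$, and the coordinates of $S_\ell\setminus S_{\ell+1}$ in the lower half, so that no nonconstant pre-activation vanishes. A sufficiently small interval around $t$ serves as $J_{\ell+1}$.

At stage $k-2$, a network with one hidden layer computes the maximum on a cube of dimension $|S_{k-2}|$. No such network, of any width, computes $\operatorname{Max}_3$ on a cube ([11]; see [13, Proposition A.2]). Hence $|S_{k-2}|\le2$. With $q=2^{k-2}$ this gives $W^{q-1}\ge d^q/2$, and so $W\ge\frac12d^{1+1/(q-1)}$. ∎
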